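# Optimal Size Accuracy of Tests for Granger Causality over an Interval of Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Break-robust tests for Granger causality over an interval of quantile levels come with first-order size guarantees. We determine how fast the size error of any randomised test can vanish if it retains, up to an arbitrarily small change, the local power that the supLM test of Mayer, Wied and Troster (2024) has when its limit is pivotal. The error is the largest absolute difference between the null rejection probability and the nominal level, over geometrically mixing, possibly nonstationary series with bounded regressors. With $d\ge1$ non-constant controls and conditional densities of Hölder smoothness $s>d/(d+2)$, the optimal exponent of $1/n$ is $2s+1+4(s+1)/d$. Our construction reaches every smaller exponent for all $s>0$, so an error of $o(1/n)$ is always attainable. The matching lower bound uses independent regressors that are not identically distributed. If the only control is an intercept, every polynomial rate is attainable.

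## 1 Introduction

In a linear quantile regression of $y_i$ on a candidate cause $z_i$ and controls $w_i$, the absence of Granger (1969) causality is an exclusion restriction. Koenker and Machado (1999) test this restriction over an interval of quantile levels. Mayer, Wied and Troster (2024), MWT henceforth, allow the causal coefficient to change over time. In the spirit of Rossi (2005), they add a Lagrange multiplier statistic to the subgradient CUSUM statistic of Qu (2008).

The null hypothesis leaves the coefficient function of the controls unspecified. MWT find that this nuisance function enters their limiting distributions unless an orthogonality condition holds. They remove its first-order effect with a bootstrap and give no rate. This raises the question of how completely the nuisance function can be removed without giving up power.

Most known rates concern a single quantile. Portnoy (2012) extends the coverage error $n^{-2/3}$ of Hall and Sheather (1988) to fixed regression designs, up to a logarithm. The smoothed bootstrap of Horowitz (1998) approaches $n^{-1}$ for sufficiently smooth densities. The procedure of Chernozhukov, Hansen and Jansson (2009) is exact for the full coefficient vector but conservative for subvectors. Over an interval of levels, Portnoy (2012) gives a Gaussian approximation with error of nearly $n^{-1/2}$, and Chen et al. (2026) develop fixed-smoothing inference for dependent data.

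Less is known about what cannot be done. Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022) study worst-case coverage error in other models, the latter within a class of Wald intervals. For an exclusion restriction over an interval of quantiles, we are not aware of a lower bound that covers all tests.

We prove such a bound and construct tests that match its exponent. Under the assumptions of Section 2, and for Lipschitz conditional densities, the best error compatible with nearly the power of supLM has exponent $3+8/d$. Thus the number $d$ of non-constant controls enters the rate even though the model is linear.

The reason is the following. Under the null, a weighted average of conditional quantiles is exactly linear in $w_i$. This average is a nonlinear functional of the conditional distribution, and its unbiased estimation calls for repeated observations at the same $w_i$. Neighbours at distance $n^{-1/d}$ can stand in for repetitions. A pilot estimate aligns them to within $n^{-1/2-1/d}$, and oscillations of the coefficient function on finer scales leave a bias. The lower bound shows that no test can remove this bias.

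Several ingredients are borrowed. The bias correction follows the logic of higher-order influence functions (Robins et al., 2008). The matching uses barycentric spanners (Awerbuch and Kleinberg, 2008), and the blocking is as in Yu (1994). The product that replaces Edgeworth expansions comes from McLeish's (1974) proof of the martingale central limit theorem. In the lower bound, oscillations act like small measurement error (Chesher, 1991), much as a rough mean imitates noise in Wang et al. (2008). The use of analytic power functions to study similar tests goes back at least to Linnik (1968).

Section 2 sets up the problem. Section 3 states the results and describes the test, and Section 4 concludes. All proofs are in Appendix A.

As for notation, a prime denotes transposition and a dot denotes differentiation in $\tau$. The matrix $A^{-1/2}$ is the upper triangular Cholesky factor of $A^{-1}$. We fix $\mathcal T=[\tau_1,\tau_2]$ with $0<\tau_1<\tau_2<1$ and a nominal level $\alpha_0\in(0,1)$. The process $\mathcal S(\lambda,\tau)$ consists of $p$ independent centred Gaussian processes with covariance $(\lambda\wedge\bar\lambda)(\tau\wedge\bar\tau-\tau\bar\tau)$.

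## 2 Granger Causality and Size Accuracy

Let $x_i=(z_i',w_i')'$, where $z_i\in\mathbb R^p$, $w_i=(1,v_i')'$ and $v_i\in\mathbb R^d$. Consider the conditional quantiles

$$Q_i(\tau)=w_i'\alpha(\tau)+n^{-1/2}z_i'\gamma(i/n,\tau),\qquad\tau\in\mathcal T.$$

Here $\gamma(\lambda,\tau)$ is a finite sum of terms $\delta(\tau)g(\lambda)$, with $\delta$ smooth and scalar and $g$ Riemann integrable. The null hypothesis is $\gamma=0$. Fix $s>0$ and $L\ge5$.

**Assumption A.** The distribution function $F_i$ of $y_i$ given $\sigma(y_{j-1},x_j:j\le i)$ satisfies $F_i(Q_i(\tau))=\tau$ for all $\tau\in\mathcal T$.

**Assumption B.** The function $\alpha$ and its first $\lceil s\rceil$ derivatives are bounded by $L$. The last of these is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$. Moreover, $w'\dot\alpha(\tau)\ge1/L$ for all $w\in\{1\}\times[-1,1]^d$ and $\tau\in\mathcal T$.

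**Assumption C.** For all $i$, $\|x_i\|_\infty\le1$ and $\mathsf E[x_ix_i']\succeq I/L$. The $\beta$-mixing coefficient of $(y_i,x_i)_{i\le n}$ at lag $j$ is at most $Le^{-j/L}$.

Assumption B makes the density at the quantile, $f_i(\tau)=1/(w_i'\dot\alpha(\tau))$ under the null, smooth of order $s$. Smoothness, boundedness and mixing go beyond the conditions of MWT. Stationarity is not required, and bounded lagged dependent variables are allowed.

Let $\mathcal P_n(\gamma)$ be the set of laws satisfying Assumptions A–C. A test $\psi_n$ is a statistic with values in $[0,1]$, interpreted as a rejection probability. Its size error is

$$\mathcal E_n(\psi_n):=\sup_{P\in\mathcal P_n(0)}|\mathsf E_P\psi_n-\alpha_0|.$$

Power is compared along sequences of laws for which the limits in MWT are pivotal.

**Assumption D.** Uniformly in $i$ and $\tau$, $\mathsf E[x_ix_i']\to\mathsf J$ and $\mathsf E[f_i(\tau)x_ix_i']\to\mathsf H(\tau)$. With $\Pi:=\mathsf J_{zw}\mathsf J_{ww}^{-1}$, we have $\mathsf H_{zw}(\tau)=\Pi\mathsf H_{ww}(\tau)$.

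The last equation is the orthogonality condition of MWT. It is not imposed in the definition of $\mathcal E_n$. Put $V:=\mathsf J_{zz}-\Pi\mathsf J_{wz}$ and $G(\tau):=V^{-1/2}(\mathsf H_{zz}(\tau)-\Pi\mathsf H_{wz}(\tau))$.

A *limit test* is a measurable functional $\varphi$ of a path on $[0,1]\times\mathcal T$, with values in $[0,1]$ and $\mathsf E\varphi(\mathcal S)=\alpha_0$. Its power against a drift $\mu$ is

$$\beta_\varphi(\mu):=\mathsf E\,\varphi\Big((\lambda,\tau)\mapsto\mathcal S(\lambda,\tau)+\int_0^\lambda\mu(u,\tau)\,du\Big).$$

We say that $\psi_n$ *has the local power of* $\varphi$ if $\mathsf E_{P_n}\psi_n\to\beta_\varphi(G\gamma)$ for every $\gamma$ and every sequence $P_n\in\mathcal P_n(\gamma)$ satisfying Assumption D. The limit tests in Corollary 3 of MWT are based on

$$\mathsf N(\tau):=\sup_\lambda\|\mathcal S(\lambda,\tau)-\lambda\mathcal S(1,\tau)\|_\infty+\|\mathcal S(1,\tau)\|_\infty.$$

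The test $\varphi_{\sup}$ rejects for large $\sup_{\mathcal T}\mathsf N$, and $\varphi_{\exp}$ rejects for large $\int_{\mathcal T}e^{\mathsf N/2}d\tau$.

The *accuracy exponent* $r(\varphi)$ is the supremum of all $r$ with the following property. For every $\varepsilon>0$ there are a limit test $\varphi^*$ with $\mathsf E|\varphi^*(\mathcal S)-\varphi(\mathcal S)|\le\varepsilon$ and tests $\psi_n$ with the local power of $\varphi^*$ such that $\mathcal E_n(\psi_n)=O(n^{-r})$. By the Cauchy–Schwarz inequality, $\beta_{\varphi^*}(\mu)\to\beta_\varphi(\mu)$ as $\varepsilon\to0$, uniformly over drifts of bounded Cameron–Martin norm.

## 3 Test Statistics and Their Accuracy

The results are expressed through

$$r_q:=s+\frac12+\frac{2q(s+1)}d,\qquad q=1,2,\dots$$

### 3.1 Attainable Accuracy

Call $\varphi$ *flat to order* $m$ if $\varphi(\mathcal S)-\alpha_0$ is orthogonal to every polynomial of degree less than $m$ in finitely many values of $\mathcal S$. Every limit test is flat to order one. Tests that are invariant under $\mathcal S\mapsto-\mathcal S$, such as $\varphi_{\sup}$ and $\varphi_{\exp}$, are flat to order two.

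**Proposition 1.** *Let $s>0$ and let $\varphi$ be flat to order $m$. If $d\ge1$, then $r(\varphi)\ge mr_1$. If $d=0$, then $r(\varphi)=\infty$.*

Since $2r_1>1$, the power of either MWT test can be approximated with a size error of $o(1/n)$, however small $s$ is.

### 3.2 A Lower Bound for All Tests

**Proposition 2.** *Let $d\ge1$ and $s>d/(d+2)$. Let $g$ be a step function, let $\chi_1,\dots,\chi_\ell\in C_c^\infty(0,1)$ have disjoint supports, and let $\delta_j$ be the derivative of $\chi_j^2$. Suppose that, for positive integers $m_1,\dots,m_\ell$,*

$$\partial_{t_1}^{m_1}\cdots\partial_{t_\ell}^{m_\ell}\,\beta_\varphi\Big(g\sum_jt_j\delta_j\Big)\Big|_{t=0}\ne0.\tag{1}$$

*Put $m=\sum_jm_j$ and $q=\max_jm_j$. Then all tests $\psi_n$ with the local power of $\varphi$ satisfy $n^r\mathcal E_n(\psi_n)\to\infty$ for every $r>mr_q$. Moreover, $r(\varphi)\le mr_q$.*

The condition on $s$ covers every $s\ge1$. The bound does not depend on how critical values are obtained, so it applies to iterated and smoothed bootstraps as well. The null laws in its proof have independent observations and satisfy Assumption D. Imposing a pivotal limit therefore does not remove the obstacle.

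### 3.3 The supLM and expLM Tests

The two propositions match when (1) holds with $q=1$ and $\varphi$ is flat to order $m$. For a sign-invariant test with $m=2$, this requires that effects at two separate ranges of quantiles interact in the power function. We show that they do for supLM.

**Corollary 1.** *Let $d\ge1$ and $s>d/(d+2)$. Below, $\delta$ is smooth and $g$ is a step function.*

*(i) For every nominal level and every $p$,*
$$r(\varphi_{\sup})=2s+1+\frac{4(s+1)}d.$$

*(ii) We have $2r_1\le r(\varphi_{\exp})\le2r_2$.*

*(iii) If $t\mapsto\beta_\varphi(t\delta g)$ has a nonzero derivative at zero for some $\delta$ and $g$, then $r(\varphi)=r_1$.*

*(iv) If $\beta_\varphi(\delta g)\ne\alpha_0$ for some $\delta$ and $g$, then $r(\varphi)<\infty$. In particular, no exactly similar tests have the local power of $\varphi$.*

Part (iii) concerns one-sided tests. Part (iv) includes the CUSUM component on its own, although its limit is pivotal even without the orthogonality condition.

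### 3.4 Construction of the Test

Choose smooth functions $b_1,b_2,\dots$ with compact support in $(\tau_1,\tau_2)$ and dense span in $L^2(\mathcal T)$. By Gram–Schmidt, take them orthonormal with respect to the kernel $\tau\wedge\bar\tau-\tau\bar\tau$. For $K$ a power of two, put $b=(b_1,\dots,b_K)'$ and

$$Z_k:=\sqrt K\int b(\tau)\otimes\big[\mathcal S(k/K,\tau)-\mathcal S((k-1)/K,\tau)\big]d\tau,\qquad k=1,\dots,K.$$

The stacked vector $Z$ is standard normal. By Lemma A.1, it suffices to treat limit tests that are finite sums

$$\varphi^*(Z)=\sum_\omega A_\omega e^{\mathrm i\omega'Z},\qquad\omega=(\omega_1',\dots,\omega_K')',\tag{2}$$

with values in a compact subset of $(0,1)$.

Fix $\eta\in(0,1/10)$ and a large integer $R$. Let $M\sim n^\eta$ be a multiple of $K$, and let $h\asymp n^{-(1-6\eta)/d}$.

**Algorithm 1.**

*Step 1 (blocking).* Divide the sample into consecutive segments $0,\dots,M$ of equal length. In each, keep $N\sim n/M^2$ blocks of $M$ consecutive observations, dropping $\lceil\log^2n\rceil$ observations after each block. *Layer* $l$ of a segment consists of the $l$th observations of its $N$ blocks.

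*Step 2 (pilot).* Let $\mathcal T_1\subset(\tau_1,\tau_2)$ be a compact interval whose interior contains the support of $b$. Using one layer of segment $0$, let $\tilde\alpha$ minimise
$$\sup_{\tau\in\mathcal T_1}\Big\|\sum_iw_i\big(1\{y_i\le w_i'a(\tau)\}-\tau\big)\Big\|$$
over a finite $n^{-1}$-net, in the uniform norm, of the functions $a$ satisfying Assumption B. Put $\tilde Q_i=w_i'\tilde\alpha$ and $\hat e_i(\tau)=1\{y_i\le\tilde Q_i(\tau)\}-\tau$. Let $1/\tilde f_i$ be the convolution of $\dot{\tilde Q}_i$ with a smooth, compactly supported probability kernel of bandwidth $1/\log n$.

*Step 3 (matching).* Carry out this step and the next in each layer of segments $1,\dots,M$. Partition $[-1,1]^d$ into cubes of side $h$, with a single cube if $d=0$. Split the observations whose $v_i$ lie in a given cube into groups of size $M^3$, in time order, and drop the remainder.

Let $P(v)$ be the vector of monomials of degree at most $R$. From each group, successively remove $RM^2$ sets of indices. Each set is chosen so that its vectors $P(v_j)$ form a basis of maximal volume for the span of the vectors still present. Call the observations left at the end *active*. By Cramer's rule, each active $i$ and each removed set $S$ of its group satisfy
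$$P(v_i)=\sum_{j\in S}a_{ij}P(v_j),\qquad|a_{ij}|\le1.$$

Divide the removed sets into $R$ batches of $M^2$ sets. Let $\hat\pi_{ik}$ be the average of $\sum_{j\in S}a_{ij}\hat e_j$ over batch $k$. For $r\le R$, put
$$\hat e_i^{[r]}:=\hat e_i\sum_{k\le r}\ \prod_{\bar k\le r,\,\bar k\ne k}\hat\pi_{i\bar k}-(r-1)\prod_{k\le r}\hat\pi_{ik}.$$

*Step 4 (scores).* Sums over $i$ now run over the active observations of the layer. If $\sum_ix_ix_i'\succeq NI/(2L)$ fails, put $X=0$. Otherwise, let $u_i(\tau)$ be the residual from the least squares regression of $z_i$ on $w_i$ with weights $\tilde f_i(\tau)$. Put $c_i=b\otimes\tilde f_iu_i$ and
$$X:=-\Omega^{-1/2}\sum_i\sum_{r=1}^R\frac1{r!}\int c_i^{(r-1)}\dot{\tilde Q}_i\,\hat e_i^{[r]}\,d\tau,$$
where
$$\Omega:=\sum_i\iint(\tau\wedge\bar\tau-\tau\bar\tau)\,c_i(\tau)c_i(\bar\tau)'\,\dot{\tilde Q}_i(\tau)\dot{\tilde Q}_i(\bar\tau)\,d\tau\,d\bar\tau.$$

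*Step 5 (decision).* Let $Y_j$ be $\sqrt K/M$ times the sum of $X$ over the layers of segment $j$, and write $[j]=\lceil jK/M\rceil$. Compute
$$\psi_n^\circ:=\operatorname{Re}\sum_\omega A_\omega e^{-\|\omega\|^2/2}\prod_{j=1}^M\big(1+\mathrm i\,\omega_{[j]}'Y_j\big),$$
and reject with probability $\psi_n:=\min\{1,\max\{0,\psi_n^\circ\}\}$.

For independent $Y_j$, the expectation of $\psi_n^\circ$ depends only on their means. Higher cumulants therefore need no correction, and the problem reduces to making these means small under the null.

## 4 Conclusion

Over an interval of quantiles, the power of the MWT tests can be approximated with a size error of $o(1/n)$ in nonstationary mixing series. With a non-constant control and $s>d/(d+2)$, there is a polynomial limit to this accuracy, and we have found its exponent for supLM.

Algorithm 1 uses $s$ and $L$ and serves to establish the rate. We make no claim about its performance in samples of practical size. The exact exponent remains open for expLM, for $s\le d/(d+2)$, and for the smaller null class in which the regressors are identically distributed.

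## A Proofs

**Lemma A.1.** *A limit test that is flat to order $m$ can be approximated in $L^2$ by limit tests of the form (2) that are flat to order $m$ and take values in compact subsets of $(0,1)$.*

**Proof of Lemma A.1.** The $\sigma$-fields generated by $Z$ increase with $K$ to that of $\mathcal S$ on $[0,1]\times\mathcal T$. Hence $(1-\varepsilon)\mathsf E[\varphi\mid Z]+\varepsilon\alpha_0$ approximates $\varphi$. It is flat to order $m$ and has values in a compact subinterval of $(0,1)$. Restrict it to a large cube, extend it periodically and take Fejér means. This gives trigonometric approximations with values in the same interval.

Flatness amounts to finitely many moment conditions, which now hold up to an arbitrarily small error. Trigonometric polynomials are dense in Gaussian $L^2$, so these moments map a fixed finite-dimensional space of them onto all possible values. A uniformly small correction from that space restores the conditions. $\square$

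**Proof of Proposition 1.** Take $\varphi^*$ from Lemma A.1 and apply Algorithm 1. Bounds are uniform over $\mathcal P_n(\gamma)$ for fixed $\gamma$. The symbol $O^*$ hides powers of $\log n$, and *negligible* means $O(n^{-A})$ for every $A$. Put $\rho=n^{-1/2+2\eta}$.

*(a) Independence and the pilot.* Apply the definition of $\beta$-mixing one block at a time. The joint law of the blocks is then within total variation distance $nLe^{-(\log^2n)/L}$ of the product of their marginals. We may therefore treat the blocks as independent.

Let $\Psi(a,\tau)$ be the average of $\mathsf E[w_i(1\{y_i\le w_i'a\}-\tau)]$ over the pilot layer. By the Vapnik–Chervonenkis and bounded difference inequalities, the sample average is uniformly within $N^{-1/2}\log n$ of $\Psi$, except with negligible probability.

On $Q_i(\mathcal T)$ we have $F_i=Q_i^{-1}$, whose derivative is bounded above and away from zero. Together with the monotonicity of $F_i$ and Assumption C, this gives, for $\tau\in\mathcal T_1$ and bounded $a$,
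$$\Psi(\alpha(\tau),\tau)=O(n^{-1/2}),\qquad(a-\alpha(\tau))'\big(\Psi(a,\tau)-\Psi(\alpha(\tau),\tau)\big)\ge c\|a-\alpha(\tau)\|^2.$$
Comparing $\tilde\alpha$ with the net point nearest to $\alpha$ yields $\sup_{\mathcal T_1}\|\tilde\alpha-\alpha\|\le\rho$, except with negligible probability. We condition on such a pilot from now on. Equicontinuity of the derivatives in Assumption B implies $\tilde f_i\dot{\tilde Q}_i\to1$ and $\tilde f_i-f_i\to0$, uniformly on the support of $b$.

*(b) An identity.* Fix a segment. Let $\mathcal G_l$ be generated by its layers before $l$ and the regressors of layer $l$. Given $\mathcal G_l$, the responses in layer $l$ are independent, and
$$e_i(\tau):=\mathsf E[\hat e_i(\tau)\mid\mathcal G_l]=Q_i^{-1}(\tilde Q_i(\tau))-\tau=O(\rho).$$

Step 3 drops $O(h^{-d}M^3)=o(N)$ observations and removes a fraction $O(1/M)$ of the rest. Hence the design condition in Step 4 holds with probability tending to one. Suppose it holds. Then $c_i$ is bounded, each of its derivatives is $O^*(1)$, and $\sum_ic_i(\tau)w_i'=0$ for all $\tau$.

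We also have $\Omega\succeq cNI$. To see this, replace $\tilde f_i\dot{\tilde Q}_i$ by one, which changes $\Omega$ by $o(N)$. For a Brownian bridge $B$ and $a=(a_1',\dots,a_K')'$, the integral $\int a'(b\otimes u_i)B\,d\tau$ has the form $z_i'\zeta_1+w_i'\zeta_2$, where $\zeta_1=\sum_ka_k\int b_kB\,d\tau$. The sum of its squares over $i$ is at least $N\|\zeta_1\|^2/(2L)$, and $\mathsf E\|\zeta_1\|^2=\|a\|^2$.

Let $C_i$ be a primitive of $c_i$. Integrating $c_i(\tau)(1\{Q_i(\tau)\le y\}-1\{\tilde Q_i(\tau)\le y\})$ over $(\tau,y)$ in both orders gives
$$\int c_i(\tilde Q_i-Q_i)\,d\tau=\int\big[C_i(\tau+e_i(\tau))-C_i(\tau)\big]\dot{\tilde Q}_i(\tau)\,d\tau.$$
Sum over $i$, use $\sum_ic_iw_i'=0$, and expand $C_i$. This yields
$$-\sum_i\sum_{r=1}^R\frac1{r!}\int c_i^{(r-1)}\dot{\tilde Q}_ie_i^r\,d\tau=n^{-1/2}\sum_i\int c_iz_i'\gamma(i/n,\tau)\,d\tau+O^*(N\rho^{R+1}).\tag{A.1}$$

*(c) The bias.* Put $\pi_{ik}=\mathsf E[\hat\pi_{ik}\mid\mathcal G_l]$. The factors in each term of $\hat e_i^{[r]}$ use disjoint observations. Its conditional mean is therefore the part of $e_i^r=\prod_{k\le r}(\pi_{ik}+(e_i-\pi_{ik}))$ that has degree at most one in the differences. Thus
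$$\mathsf E[\hat e_i^{[r]}\mid\mathcal G_l]=e_i^r+O\big(\max_k|e_i-\pi_{ik}|^2\big).\tag{A.2}$$
The differences are always $O(\rho)$. We claim that they are $O((h\rho)^{1+s})$ under the null.

Under the null, $\tau+e_i(\tau)=t(v_i)$, where $t(v)$ solves $w'\alpha(t)=w'\tilde\alpha(\tau)$ with $w=(1,v')'$. Let $v_0$ be the centre of the cube, $t_0=t(v_0)$ and $\Delta=\tilde\alpha(\tau)-\alpha(t_0)$. Then $\Delta=O(\rho)$ and $w_0'\Delta=0$. On the cube,
$$w'\big(\alpha(t(v))-\alpha(t_0)\big)=(w-w_0)'\Delta=O(h\rho),$$
so $t(v)-t_0=O(h\rho)$.

In this equation, replace $\alpha$ by its Taylor polynomial of degree $\lceil s\rceil$ at $t_0$. Since $w'\dot\alpha(t_0)\ge1/L$, the solution near $t_0$ changes by $O((h\rho)^{1+s})$. By the implicit function theorem, the new solution has uniformly bounded derivatives in $v$ of each order. It is therefore within $O(h^{R+1})$ of a polynomial of degree $R$ on the cube. The bounded weights $a_{ij}$ reproduce such polynomials, which proves the claim for large $R$.

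Combining (A.1) and (A.2), for large $R$,
$$\mathsf E[X\mid\mathcal G_l]=O^*\big(\sqrt N(h\rho)^{2+2s}\big)\quad\text{under the null}.\tag{A.3}$$
If $d=0$, then $\pi_{ik}=e_i$, and the right side can be replaced by $O^*(\sqrt N\rho^{R+1})$. For general $\gamma$, when the design condition holds,
$$\mathsf E[X\mid\mathcal G_l]=n^{-1/2}\Omega^{-1/2}\sum_i\int c_iz_i'\gamma(i/n,\tau)\,d\tau+o(1/M)=O(1/M).\tag{A.4}$$

*(d) Moments.* We continue to condition on $\mathcal G_l$. The terms of $X$ with $r=1$ have covariance $I+o(1)$, by the definition of $\Omega$.

Each $\hat\pi_{ik}(\tau)$ has $L^2$ norm $O(1/M)$, and different batches are independent. For $r\ge2$, write $\hat e_i^{[r]}=(\hat e_i-e_i)U_i+W_i$, where $U_i$ and $W_i$ depend only on the responses of removed observations. Their $L^2$ norms are $O(M^{-1})$ and $O(M^{-2})$. The first terms are orthogonal across $i$. Before multiplication by $\Omega^{-1/2}$, one group therefore contributes $L^2$ norm $O^*(M^{1/2}+M)$. There are at most $N/M^3$ groups, and they are independent. Hence the terms of $X$ with $r\ge2$ have variance $O^*(1/M)=o(1)$.

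Each group's contribution to $X$ is bounded by $O^*(M^3/\sqrt N)=o(1)$. By Rosenthal's inequality, $X$ has bounded conditional moments of every order. After centring, the layers form a martingale difference sequence. Burkholder's inequality and (A.4) now give
$$\mathsf E\|\sqrt MY_j\|^k=O(1)\ \text{ for every }k,\qquad(M/K)\,\mathsf E[Y_jY_j']=I+o(1).$$

*(e) Truncation.* Fix $\omega$ and put $\zeta_j=\omega_{[j]}'Y_j$. These variables are independent, and $\sum_j\mathsf E\zeta_j^2\to\|\omega\|^2$. By the inequalities of Markov and Rosenthal, except with negligible probability,
$$\max_j|\zeta_j|\le M^{-2/5},\qquad\Big|\sum_j(\zeta_j^2-\mathsf E\zeta_j^2)\Big|\le M^{-1/4}.$$
On this event, the expansion $\log(1+\mathrm i\zeta)=\mathrm i\zeta+\zeta^2/2+O(|\zeta|^3)$ gives $\psi_n^\circ=\varphi^*(\hat Z)+o(1)$, where $\hat Z_k=\sum_{[j]=k}Y_j$. Thus $\psi_n^\circ\in(0,1)$ for large $n$.

Also, $\mathsf E|\prod_j(1+\mathrm i\zeta_j)|^2=\prod_j(1+\mathsf E\zeta_j^2)=O(1)$. By the Cauchy–Schwarz inequality, up to a negligible term,
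$$\mathsf E\psi_n=\operatorname{Re}\sum_\omega A_\omega e^{-\|\omega\|^2/2}\prod_j\big(1+\mathrm i\,\omega_{[j]}'\mathsf EY_j\big).\tag{A.5}$$

*(f) Size and power.* By flatness, the function
$$x\mapsto\mathsf E\varphi^*(Z+x)=\sum_\omega A_\omega e^{\mathrm i\omega'x-\|\omega\|^2/2}$$
equals $\alpha_0$ at zero, and its derivatives of orders $1,\dots,m-1$ vanish there. When the product in (A.5) is expanded, all terms of degrees $1,\dots,m-1$ in $\omega$ therefore cancel.

Under the null, (A.3) gives $\sum_j\|\mathsf EY_j\|=O^*(\sqrt n(h\rho)^{2+2s})$. Hence
$$\mathcal E_n(\psi_n)=O^*\Big(\big(\sqrt n(h\rho)^{2+2s}\big)^m\Big)=O\big(n^{-mr_1+C\eta}\big),$$
where $C$ does not depend on $\eta$. If $d=0$, any exponent is reached by increasing $R$.

Under Assumption D, the law of large numbers shows that the regression coefficient in Step 4 tends to $\mathsf H_{zw}\mathsf H_{ww}^{-1}=\Pi$ and that $\Omega/N\to I_K\otimes V$, in probability. By (A.4) and bounded convergence,
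$$\sum_{[j]=k}\mathsf EY_j\to\sqrt K\int_{(k-1)/K}^{k/K}\int b(\tau)\otimes G(\tau)\gamma(\lambda,\tau)\,d\tau\,d\lambda.$$
This is the mean of $Z_k$ under the drift $G\gamma$. Since $\mathsf EY_j=O(1/M)$, (A.5) converges to $\beta_{\varphi^*}(G\gamma)$. $\square$

**Lemma A.2.** *Let the densities $p_1,\dots,p_n$ depend smoothly on a finite-dimensional parameter. Suppose that their parameter derivatives of each order $r\ge1$ are $O(\lambda^r)$ and vanish outside a fixed bounded interval on which $p_i\ge1/2$. Then every derivative of order $D$ of $\prod_ip_i(y_i)$ has $L^1$ norm $O((\sqrt n\lambda)^D)$.*

**Proof of Lemma A.2.** Apply Leibniz's rule and divide by $\prod_ip_i$. Collect the terms according to the set of differentiated factors. There are $O(n^D)$ sets, and each contributes $O(\lambda^D)$. Derivatives of densities integrate to zero, so the contributions of different sets are orthogonal under the product law. The Cauchy–Schwarz inequality completes the proof. $\square$

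**Proof of Proposition 2.** Rescale $g$ so that $|z'g|\le1/2$ on $[-1,1]^p$. Fix $\eta>0$ and, for this proof, put
$$h=n^{-q/d-\eta},\qquad\xi=n^{1/2+q/d+2\eta},\qquad\epsilon=\xi^{-1-s}/\log n.$$

*(a) The regressors.* For every prime $P$, there are $P$ integers in $[0,P^q)$ whose sums of $q$ terms, with repetition allowed, are distinct up to the order of the terms (Bose and Chowla, 1962; the case $q=1$ is trivial). Take $P\in[n,2n]$ and write $n$ of these integers with $d$ digits in base $\lceil(2n)^{q/d}\rceil$. The digit vectors $k_1,\dots,k_n\in\mathbb Z^d$ also have distinct $q$-fold sums, and $\max_i\|hk_i\|\to0$.

Let all coordinates of $z_i\in\mathbb R^p$ and $\iota_i\in\mathbb R^d$ be independent random signs. Put
$$v_i=v_i^0+hk_i,\qquad v_i^0=\tfrac12\big(\iota_{i1}\sqrt{1+z_i'g(i/n)},\,\iota_{i2},\dots,\iota_{id}\big)'.$$
Uniformly in $i$,
$$\mathsf E[x_ix_i']\to\operatorname{diag}(I_p,1,I_d/4),\qquad v_{i1}^2=\tfrac14\big(1+z_i'g(i/n)\big)+o(1).\tag{A.6}$$

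Let $\nu\in\mathbb Z^n\setminus\{0\}$ satisfy $\sum_i\nu_i=0$ and $\sum_i|\nu_i|\le2q$. Then $\sum_i\nu_ik_i\ne0$. Since $g$ is a step function, $\sum_i\nu_iv_i^0$ lies in a fixed finite set, so it is either zero or bounded away from zero. In both cases, for large $n$,
$$\Big\|\sum_i\nu_iv_i\Big\|\ge h.\tag{A.7}$$

*(b) A family of null laws.* Choose $\kappa_j\in C_c^\infty(0,1)$ with disjoint supports and $\kappa_j=1$ near the support of $\chi_j$. Let $Q_0$ be the quantile function of a smooth density, with $Q_0(\tau)=\tau$ on an open interval that contains these supports and $\mathcal T$.

For amplitudes $a\in[-1,1]^\ell$, phases $\vartheta_j\in[0,2\pi]$ and bounded $\theta_j\in\mathbb R^d$, define
$$Q_i(\tau)=Q_0(\tau)+\sum_j\Big[\frac{v_i'\theta_j}{\sqrt n}\kappa_j(\tau)+a_jR_{ij}(\tau)\Big],\qquad R_{ij}(\tau)=\epsilon v_{i1}\chi_j(\tau)\cos(\xi\tau+\vartheta_j).$$
Let $y_i=Q_i(U_i)$, where the $U_i$ are uniform and independent of each other and of the regressors. These quantile functions are linear in $w_i$. The perturbation of the coefficient function tends to zero in the norm of Assumption B. For large $n$, all these laws therefore belong to $\mathcal P_n(0)$. They satisfy Assumption D with $\mathsf H=\mathsf J$ and $G=I$.

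Let $\Phi_n(a)$ be the rejection probability averaged over independent uniform phases and over a fixed smooth, compactly supported density for $\theta$. Then $|\Phi_n(a)-\alpha_0|\le\mathcal E_n(\psi_n)$.

Let $p_i$ be the conditional density of $y_i$. In the variable $\xi\tau$, the oscillating perturbation is $a_j\xi\epsilon$ times a function with bounded derivatives of every order. By the inverse function theorem, the $a$-derivatives of $p_i$ of order $r$ are $O((\xi\epsilon)^r)$. By Lemma A.2, $\Phi_n$ is within $O((\sqrt n\xi^{-s})^{D+1})$ of its Taylor polynomial of degree $D$.

Because $s>d/(d+2)$, the quantity $\sqrt n\xi^{-s}$ is a negative power of $n$. Let $\Gamma_n$ be the Taylor coefficient of $\prod_ja_j^{2m_j}$ in $\Phi_n$. All norms on polynomials of degree $D$ are equivalent. Choosing $D$ large and fixed thus gives
$$|\Gamma_n|\le C\mathcal E_n(\psi_n)+o\big((\sqrt n\epsilon^2)^m\big).\tag{A.8}$$

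*(c) Expansion of $\Gamma_n$.* Write $p_{i,\theta}$ for $p_i$ at $a=0$. Expand $\mathsf E[F(y_i)\mid x_i]$ for a smooth test function $F$ and integrate by parts. The coefficient of $a_j^r$ in $p_i(y)$ is found to be
$$\frac{(-1)^r}{r!}\,(R_{ij}^r)^{(r)}\big(y-v_i'\theta_j/\sqrt n\big).$$
Mixed coefficients vanish because the supports are disjoint.

Expand the $r$th power of the cosine into harmonics $e^{\mathrm i\nu(\xi\tau+\vartheta_j)}$, with $|\nu|\le r$ and $\nu\equiv r \pmod 2$. Then $\Gamma_n$ is a sum of $O(n^{2m})$ terms. Each term is specified by disjoint index sets $S_1,\dots,S_\ell$, orders $r_i\ge1$ with $\sum_{i\in S_j}r_i=2m_j$, and harmonics $\nu_i$. Averaging over the phases removes the term unless $\sum_{i\in S_j}\nu_i=0$ for every $j$. The remaining terms are of three kinds.

First, suppose that some $\nu_i\ne0$. Given the regressors, and after integration against $\psi_n$, the term has the form
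$$A(\theta)\exp\Big(-\frac{\mathrm i\xi}{\sqrt n}\sum_j\theta_j'\sum_{i\in S_j}\nu_iv_i\Big).$$
All derivatives of $A$ are $O(1)$. Indeed, apart from the displayed exponential, the selected factors depend on $\theta$ only through translates of compactly supported functions with bounded derivatives. Lemma A.2 with $\lambda=n^{-1/2}$ covers the product of the other factors $p_{i,\theta}$. By (A.7), the frequency in $\theta$ has norm at least $\xi h/\sqrt n=n^\eta$. Repeated integration by parts in $\theta$ shows that the total of these terms is $O(n^{-k})$ for every $k$.

Second, suppose that all $\nu_i=0$ and some $r_i\ge4$. All $r_i$ are then even, so at most $m-1$ observations are selected. Each selected factor is $O(\epsilon^{r_i})$ and integrates to zero. By the orthogonality argument of Lemma A.2, these terms total $O(n^{(m-1)/2}\epsilon^{2m})$.

Third, suppose that all $\nu_i=0$ and all $r_i=2$. To describe these terms, define
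$$B_n(\theta,t):=\mathsf E\int\psi_n\prod_i\Big[p_{i,\theta}(y_i)+\frac{v_{i1}^2}{4\sqrt n}\sum_jt_j\dot\delta_j\Big(y_i-\frac{v_i'\theta_j}{\sqrt n}\Big)\Big]dy,\tag{A.9}$$
where the expectation is over the regressors. The terms of the third kind form the coefficient of $\prod_ja_j^{2m_j}$ in $B_n$ at $t_j=\sqrt n\epsilon^2a_j^2$. Writing $\partial^{\mathbf m}$ for the derivative in (1), we obtain
$$\Gamma_n=(\sqrt n\epsilon^2)^m\Big[\frac{\mathsf E_\theta\,\partial^{\mathbf m}B_n(\theta,0)}{m_1!\cdots m_\ell!}+o(1)\Big].\tag{A.10}$$

*(d) The surviving terms describe Granger causality.* Fix real $\theta$ and $t$. Consider the conditional quantile functions
$$Q_0(\tau)+n^{-1/2}\sum_j\Big[v_i'\theta_j\kappa_j(\tau)-\frac{t_j}{16}\big(1+z_i'g(i/n)\big)\delta_j(\tau)\Big].$$
For large $n$ they define laws in $\mathcal P_n(\gamma_t)$, with $\gamma_t=-g\sum_jt_j\delta_j/16$, that satisfy Assumption D with $G=I$.

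By (A.6), their densities differ from the factors in (A.9) by $o(n^{-1/2})$ uniformly, and only on an interval where both exceed $1/2$. The squared Hellinger distances therefore sum to $o(1)$. Since $\psi_n$ has the local power of $\varphi$, it follows that $B_n(\theta,t)\to\beta_\varphi(\gamma_t)$.

The function $B_n(\theta,\cdot)$ is a polynomial. The Cauchy–Schwarz inequality gives $|B_n(\theta,t)|\le e^{C\|t\|^2}$ for complex $t$. By Vitali's theorem, its derivatives at zero converge, and by Cauchy's estimates they are bounded uniformly in $\theta$. In view of (1), the bracket in (A.10) has a nonzero limit. Now (A.8) gives
$$\mathcal E_n(\psi_n)\ge c(\sqrt n\epsilon^2)^m=c\,n^{-mr_q-4m(1+s)\eta}(\log n)^{-2m}$$
for large $n$. As $\eta$ is arbitrary, the first claim follows.

By the Cameron–Martin formula, the derivative in (1) is the expectation of $\varphi(\mathcal S)$ times a fixed polynomial in Gaussian variables. It remains nonzero for all limit tests sufficiently close to $\varphi$ in $L^1$. Hence $r(\varphi)\le mr_q$. $\square$

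**Proof of Corollary 1.** Proposition 1 gives all lower bounds on $r(\varphi)$. It remains to verify (1).

Every smooth $\delta$ agrees on $\mathcal T$ with the derivative of some $\chi^2$. To obtain $\chi$, take $(C+\int_{\tau_1}^\tau\delta)^{1/2}$ with $C$ large and extend it to an element of $C_c^\infty(0,1)$. Part (iii) follows with $\ell=m_1=1$. For part (iv), the Cameron–Martin formula shows that $t\mapsto\beta_\varphi(t\delta g)$ is entire. It is not constant, so some derivative of positive order at zero is nonzero.

For parts (i) and (ii), let $g$ be the first unit vector and let $\mathcal A$ be the acceptance event. Let $B$ be the first coordinate of $\mathcal S(1,\cdot)$. This Brownian bridge is independent of the other coordinates and of $\mathcal S(\lambda,\tau)-\lambda\mathcal S(1,\tau)$. For $\delta\in H_0^1(0,1)$, put $W(\delta)=\int\dot\delta\,dB$. The second derivative of the power in directions $\delta_1$ and $\delta_2$ is
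$$-\operatorname{cov}\big(1_{\mathcal A},\,W(\delta_1)W(\delta_2)\big).\tag{A.11}$$
It depends only on the restrictions of $\delta_1$ and $\delta_2$ to $\mathcal T$, and it is continuous in their $H^1(\mathcal T)$ norms. Fix $t\in(\tau_1,\tau_2)$.

*Part (ii).* Let $\delta_1=\delta_2$ be the tent function on $[0,1]$ with apex $t$, so that $W(\delta_1)$ is a multiple of $B(t)$. The acceptance region is convex and symmetric. By Anderson's (1955) inequality, the centred Gaussian measure of such a set does not increase when the set is translated along a ray from the origin. Thus $\mathsf P(\mathcal A\mid B(t)=x)$ is even and nonincreasing in $|x|$. It tends to zero and is not identically zero, so (A.11) is positive. A smooth approximation of the tent gives (1) with $\ell=1$ and $m_1=2$.

*Part (i).* Let $\delta_1$ be the tent on $[0,t]$ with apex $\tau_1$, and let $\delta_2$ be the tent on $[t,1]$ with apex $\tau_2$. Up to positive factors, $W(\delta_1)$ and $W(\delta_2)$ are the uncorrelated variables
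$$W_1=B(\tau_1)-\frac{\tau_1}tB(t),\qquad W_2=B(\tau_2)-\frac{1-\tau_2}{1-t}B(t).$$
We show that $\mathsf E[1_{\mathcal A}W_1W_2]>0$.

Let $c>0$ be the critical value, and put $\varrho(\tau)=c-\sup_\lambda\|\mathcal S(\lambda,\tau)-\lambda\mathcal S(1,\tau)\|_\infty$. Acceptance means that every coordinate of $\mathcal S(1,\cdot)$ is bounded in absolute value by $\varrho$ on $\mathcal T$. Condition on $\varrho$, on the other coordinates and on $B(t)=x$. If the other coordinates satisfy their bounds, the Markov property factorises the conditional expectation as $D_1(x)D_2(x)$. Here
$$D_1(x)=\mathsf E\big[W_1\,1\{|B|\le\varrho\text{ on }[\tau_1,t]\}\mid B(t)=x\big],$$
with $\varrho$ held fixed, and $D_2$ is the analogue on $[t,\tau_2]$.

Let $x>0$, take a grid $\tau_1=u_0<\dots<u_k=t$, and put $\mathsf b_j=|B(u_j)|$. Summing over signs shows that the conditional density of $(\mathsf b_j)_{j<k}$ is a product of univariate factors and the factors $\cosh(\mathsf b_j\mathsf b_{j+1}/(u_{j+1}-u_j))$. It is therefore log-supermodular. Under such a density, an increasing and a decreasing function have nonpositive covariance (the FKG inequality; see Karlin and Rinott, 1980). The function
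$$\mathsf E[B(\tau_1)\mid\mathsf b_0,\dots,\mathsf b_{k-1},B(t)=x]=\mathsf b_0\prod_{j<k}\tanh\frac{\mathsf b_j\mathsf b_{j+1}}{u_{j+1}-u_j}$$
is increasing and has conditional mean $\tau_1x/t$. The indicator of $\{\mathsf b_j\le\varrho(u_j)\text{ for all }j\}$ is decreasing. Refining the grid gives $D_1(x)\le0$, and time reversal gives $D_2(x)\le0$. Both functions are odd, so $D_1D_2\ge0$.

The product is strictly positive if $\varrho>0$ on $\mathcal T$ and
$$0<x<\varrho(t),\qquad\varrho(\tau_1)<\frac{\tau_1}tx,\qquad\varrho(\tau_2)<\frac{1-\tau_2}{1-t}x.$$
These conditions and the bounds on the other coordinates hold jointly with positive probability. This is because the support of $\mathcal S(\lambda,\tau)-\lambda\mathcal S(1,\tau)$ contains every continuous path on $[0,1]\times\mathcal T$ that vanishes at $\lambda\in\{0,1\}$. Hence (A.11) is nonzero.

On $\mathcal T$, the two tents are multiples of the derivatives of $\chi_1^2$ and $\chi_2^2$, where $\chi_1=(t-\tau)_+$ and $\chi_2=(\tau-t)_+$. Move the two kinks to $t-2\varepsilon$ and $t+2\varepsilon$, mollify at scale $\varepsilon$, and taper outside $\mathcal T$. The resulting functions are smooth and have disjoint supports. On $\mathcal T$, the second derivatives of their squares stay bounded and converge almost everywhere as $\varepsilon\to0$. The corresponding $\delta_j$ therefore converge in $H^1(\mathcal T)$.

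For small $\varepsilon$, condition (1) thus holds with $\ell=2$ and $m_1=m_2=1$. Proposition 2 gives $r(\varphi_{\sup})\le2r_1$. $\square$
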